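# NONLOCALITY NEEDS ONLY THREE CELLS: AN EXACT SOLUTION FOR BALANCED ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The neighbourhood of a boundary does not determine how fast that boundary moves when every region must hold a prescribed mass. Anonymous (2027) proves this by differentiating the mass constraints, identifying interface speed with an effective resistance over a margin, and building networks whose resistances differ by an arbitrary factor. We prove the same theorem without these steps. Three cells on an interval give a problem that can be solved exactly, and adding the masses of two small intervals shows that the central interface moves at speed $6/(1+3\kappa)$, where $\kappa$ is the density at two distant points. The domain, costs, cells and masses do not depend on $\kappa$. A single set of local data is therefore compatible with every positive speed below the local certificate, which is more than the original theorem asserts. Two independent examples of similar length cover planar power diagrams with uniform density and entropic assignments.

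## 1 INTRODUCTION

Balanced assignment sends each data point to its cheapest program, after offsetting the costs so that every program receives a prescribed share. When the shares change, the boundaries move. Anonymous (2027), *the source* below, shows that two boundaries with identical neighbourhoods can move at arbitrarily different speeds under the same change. This is its Theorem 6, the nonlocality of its title.

The source reaches the theorem through a general sensitivity theory. The mass Jacobian is a graph Laplacian, the implicit function theorem gives a Kirchhoff system, and the speed is read from an effective resistance. It then remains to find partitions with suitable resistances.

An existence theorem needs only one family of examples, and we choose one whose motion can be written down. Place cells 1 and 2 side by side on an interval, and give both ends to cell 3. Cell 1 can then gain mass from cell 2 in two ways: directly across their common boundary, or through cell 3, which gives up mass at one end and recovers it at the other. The higher the density at the outer boundaries, the more mass takes the second route, and the less the common boundary moves.

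**Assumptions and scope.** We keep the source's definitions and its regularity assumption, and we verify that assumption for each hard partition we construct. Our target is its impossibility theorem. We neither use nor reprove its general circuit law (its Theorem 2), which it presents as a reading of a known derivative. No proof below relies on a result from optimal transport or network theory.

**Contributions.**

- **An elementary proof at full strength.** One exact computation with three cells gives every ratio, with no mass Jacobian, implicit function theorem, effective resistance or limit (Theorem 3, Appendix A.2).
- **One set of local data for all ratios.** The same computation gives the whole range of speeds below the local certificate, with every mass equal to $1/3$ and all margins fixed (Theorem 3, Corollary 4).
- **Planar and entropic versions.** Arbitrary ratios also occur for three convex cells with uniform density, and for a Sinkhorn assignment of three points (Propositions 5 and 6). The main proof needs neither.

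## 2 RELATED WORK

**The existing proof, and what we keep.** The only earlier proof we know is in Appendix B.7 of the source, which gives two constructions. The first adds two-edge bridges to the adjacency graph, in a number growing with the desired ratio, and does not specify costs or a density realising that graph. The second is a planar diagram in which two sites go to infinity, the interface shrinks and the smallest cell mass tends to zero. The idea of a remote bypass is the source's: our third cell is a single bridge of adjustable strength. We also keep its deduction of the two statements about local functionals. Its calculation that the near-cap diagram has resistance equal to its margin is a unit-square precursor of the identity behind Proposition 5. **Our contribution is a bypass whose motion is explicit**, so that no sensitivity theory is needed.

**Semi-discrete and partial transport.** The description of mass-constrained partitions by potentials, which lets one choose potentials first and read off the masses afterwards, is due to Aurenhammer et al. (1998). Our zero-cost third program is the auxiliary point of partial transport (Caffarelli & McCann, 2010). Cances & Leclerc (2025) study the resulting one-dimensional cells. Bansil & Kitagawa (2022, Remark 2.7) use sliding intervals to test the sharpness of a global stability bound. Uniqueness of potentials on a connected support is known (Staudt et al., 2022, Example 3), and we include a proof only to be self-contained.

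## 3 MASS-CONSTRAINED PARTITIONS AND THEIR LOCAL DATA

**Setup and notation.** The data are a compact set $\mathcal X\subset\mathbb R^d$, a probability density $q$ on it, and $C^1$ costs $c_1,\dots,c_K$. Potentials $w\in\mathbb R^K$ determine cells and masses

$$\mathcal C_k(w)=\{x\in\mathcal X: c_k(x)-w_k\le c_j(x)-w_j\ \text{for all } j\},\qquad M_k(w)=\int_{\mathcal C_k(w)}q .$$

Adding a constant to all potentials changes nothing. The *mass-constrained partition* with targets $m$ consists of the cells at a solution of $M(w)=m$. The *interface* $B_{ij}$ is the part of $\partial\mathcal C_i\cap\partial\mathcal C_j$ on which $c_i-w_i=c_j-w_j$. Its *margin* and *conductance* are

$$\gamma_{ij}=\inf_{B_{ij}}\|\nabla(c_i-c_j)\|,\qquad h_{ij}=\int_{B_{ij}}\frac{q}{\|\nabla(c_i-c_j)\|}\,d\mathcal H^{d-1}.$$

A *shift* is a path $t\mapsto(c^t,q^t,m^t)$, and its *current* is $b=\dot m-\partial_tM|_w$. The *speed* $\overline V_{ij}$ is the supremum over $B_{ij}$ of the absolute normal velocity at $t=0$.

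**Assumption 1** (Regularity, as in the source). On the time interval in question:

- (A1) The cell masses have a positive lower bound.
- (A2) Non-empty interfaces are rectifiable and have positive margin, junctions of three or more cells are $\mathcal H^{d-1}$-null, $q$ is bounded and continuous near the interfaces, and the adjacency graph of the cells is connected.
- (A3) The shift is $C^1$, and $q^t$ and $m^t$ have total mass one.
- (A4) Each $h_{ij}$ is continuous in $(w,t)$ near $(w(0),0)$.

All our examples have $K=3$, costs and density constant in time, and targets

$$m^t=\left(\tfrac13+t,\ \tfrac13-t,\ \tfrac13\right),\qquad |t|\text{ small}.\tag{1}$$

Hence $b=e_1-e_2$, and (A1) and (A3) hold automatically. We solve the constraint by exhibiting a solution, which is enough because there is no other.

**Lemma 1** (Uniqueness; known). *Let $\mathcal X$ be convex with non-empty interior and let $q>0$. Suppose the cells at $w$ have positive masses and overlap in null sets. Then $M(w')=M(w)$ implies that $w'-w$ is a constant vector.*

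**Definition 2** (Local data, as in the source). Given a radius $\varepsilon_0>0$, write $N$ for the $\varepsilon_0$-neighbourhood of $B_{12}$ in $\mathcal X$. The *local data* are $(B_{12},c_1|_N,c_2|_N,q|_N,b_1,b_2)$. A *local functional* is an arbitrary function of this tuple.

## 4 NONLOCALITY WITH THREE CELLS

### 4.1 One set of local data allows every speed below the certificate

**Theorem 3** (Theorem 6 of the source, strengthened). *Let $\varepsilon_0>0$. There is a family of mass-constrained partitions satisfying Assumption 1, all with the same local data at $B_{12}$ and the same current $b=e_1-e_2$, over which $\overline V_{12}$ ranges through exactly the interval $\big(0,\,1/(h_{12}\gamma_{12})\big)$. Its members have the same domain, costs and three cells of mass $1/3$. They differ only in the density outside $N$.*

*In particular, for every $\rho>1$ it has members $\mathrm L$ and $\mathrm H$ with*

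$$\overline V^{(\mathrm H)}_{12}=\rho\,\overline V^{(\mathrm L)}_{12}>0.\tag{2}$$

*For this pair and any local functional $\mathcal F$:*

1. *as a prediction of $\overline V_{12}$, $\mathcal F$ is off by a factor of at least $\sqrt\rho$ on $\mathrm L$ or on $\mathrm H$;*
2. *if $\mathcal F$ bounds both speeds from above, it is at least $\rho$ times the speed in $\mathrm L$.*

The proof (Appendix A.2) takes the costs $(x+1)^2$, $(x-1)^2$ and $0$ on $[-4,4]$. The potentials $((2+s)^2,(2-s)^2,0)$ give

$$\mathcal C_1=[-3-s,\ 2s],\qquad \mathcal C_2=[2s,\ 3-s].$$

If the density is $1/6$ near $0$ and $\kappa$ near $\pm3$, then cell 1 gains mass $(\tfrac13+\kappa)s$ and cell 2 loses the same amount, while their interface travels $2s$. Thus

$$\boxed{\ \overline V_{12}=\frac{6}{1+3\kappa}\ }\tag{3}$$

and $\kappa$ does not appear in the local data.

The source's statement allows the local data to change with $\rho$. Here they are fixed, which has an immediate consequence for its *local certificate* $1/(h_{12}\gamma_{12})$.

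**Corollary 4** (The certificate cannot be improved). *On the family of Theorem 3, every local point predictor has unbounded multiplicative error, and the smallest valid local upper bound is $1/(h_{12}\gamma_{12})$.*

### 4.2 In a rectangle, speed equals width

The example above has a non-uniform density and a disconnected third cell. Neither feature is needed for an arbitrary ratio.

**Proposition 5** (Planar power diagrams). *For all $\varepsilon_0>0$ and $\rho>1$, Equation (2) holds for two partitions of planar rectangles, each with uniform density, costs $\|x-\mu_k\|^2$ and three convex cells of mass $1/3$. Both satisfy Assumption 1 and have the same local data and current $e_1-e_2$.*

Here the diagram is a letter Y. Sliding it sideways by $s$ in a rectangle of width $W$ transfers mass $s/W$ from cell 2 to cell 1, so the speed is $W$. Two rectangles of equal area and different widths then give a second, independent proof of the source's theorem (Appendix A.3).

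### 4.3 Entropic partitions: three sample points suffice

At temperature $\varepsilon$, sample points $x_v$ with weights $q_v$ are assigned with probabilities $p_{vk}\propto\exp((w_k-c_k(x_v))/\varepsilon)$, subject to $\sum_vq_vp_{vk}=m_k$. In this setting the source's local data are $(h^\varepsilon_{12},\gamma_{12},b_1,b_2)$, where $h^\varepsilon_{12}=\varepsilon^{-1}\sum_vq_vp_{v1}p_{v2}$. For quadratic costs, $\gamma_{12}=2\|\mu_1-\mu_2\|$ and the response is $|\dot w_1-\dot w_2|/\gamma_{12}$. The source states that nonlocality persists and exhibits a ratio of $2.11$ numerically. Any ratio can be obtained in closed form.

**Proposition 6** (Entropic version). *For all $\varepsilon>0$ and $\rho>1$ there are two entropic assignments, each with three sample points, three quadratic costs and targets (1), whose local data agree and whose responses have ratio $\rho$.*

## 5 CHECKS

The comparisons in this section play no part in the proofs.

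### 5.1 Do the exact speeds agree with the circuit?

For a triangle with $h_{13}=h_{23}$, the source's law predicts $\overline V_{12}=1/\big(\gamma_{12}(h_{12}+h_{13}/2)\big)$. Both hard examples have $\gamma_{12}=4$. On the interval, $h_{12}=1/24$ and $h_{13}=\kappa/4$, which reproduces Equation (3). In the rectangle of Appendix A.3, $h_{12}=q/4$ and $h_{13}=qT/2$ with $q=1/(W(T+1))$, which gives $W$.

### 5.2 What has been removed from the argument?

Table 1: **Ingredients of the three constructions.**

| | Source, bridges | Source, planar | Theorem 3 |
|---|---|---|---|
| Mass Jacobian and implicit function theorem | used | used | not used |
| Effective resistance | used | used | not used |
| Costs and density supplied | no | yes | yes |
| Limits taken | none | two | none |
| Number of cells | grows with $\rho$ | four | three |
| Smallest mass as $\rho\to\infty$ | at most $1/K\to0$ | tends to $0$ | $1/3$ |
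| Motion obtained | first order | first order | exact for small $t$ |

## 6 DISCUSSION, LIMITATIONS AND CONCLUSION

**Why the proof is short.** Finding potentials from masses is a nonlinear inverse problem, whereas finding masses from potentials is an integration. Along our path of potentials the masses are affine in the parameter, so the inversion is a division.

**What still grows with the ratio.** In Theorem 3 the remote density $\kappa$ grows with $\rho$, and in Proposition 5 the rectangles become elongated. The examples show what is possible. They do not say how large the effect is in a trained system.

**What is covered, and the conclusion.** The source's impossibility theorem is proved in full, for every tube radius and in every dimension. Predicting the motion of an arbitrary partition still calls for the circuit law. To show that local data cannot make that prediction, three cells on an interval are enough.

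## AI USE STATEMENT

This note was written by an AI system. It reports no numerical experiments, and every calculation is given in the text.

# A PROOFS

We take $\varepsilon_0=1$ throughout. For another radius, dilate the domain by $\varepsilon_0$ and use $c_k(x/\varepsilon_0)$ and $\varepsilon_0^{-d}q(x/\varepsilon_0)$. This preserves the masses and Assumption 1, and multiplies both $\overline V_{12}$ and $1/(h_{12}\gamma_{12})$ by $\varepsilon_0$.

## A.1 LEMMA 1

Let $S$ be the set of indices maximising $w'_k-w_k$, and suppose it omits some index. Put

$$U=\bigcup_{k\in S}\mathcal C_k(w),\qquad O=\Big\{x\in\mathcal X:\ \min_{k\in S}(c_k(x)-w'_k)<\min_{k\notin S}(c_k(x)-w'_k)\Big\}.$$

Then $U$ is closed, $O$ is open in $\mathcal X$, and $U\subset O\subset\bigcup_{k\in S}\mathcal C_k(w')$. The mass of $U$ is $\sum_{k\in S}M_k(w)\in(0,1)$, so $U$ is neither empty nor all of $\mathcal X$. Since $\mathcal X$ is connected, $U\ne O$. The non-empty relatively open set $O\setminus U$ has positive mass. Hence $\sum_{k\in S}M_k(w')>\sum_{k\in S}M_k(w)$, a contradiction. □

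## A.2 THEOREM 3 AND COROLLARY 4

*Cells.* On $\mathcal X=[-4,4]$ take

$$c_1=(x+1)^2,\qquad c_2=(x-1)^2,\qquad c_3=0,$$

and let $w=(r_1^2,r_2^2,0)$ with $|r_1-2|,|r_2-2|<\frac14$. Program 1 beats program 3 where $|x+1|<r_1$, and program 2 beats program 3 where $|x-1|<r_2$. Program 1 beats program 2 to the left of $z=(r_1^2-r_2^2)/4$. Since $|z|<\frac12$, the point $z$ lies in both intervals. Therefore

$$\mathcal C_1=[-1-r_1,\ z],\qquad \mathcal C_2=[z,\ 1+r_2],\tag{4}$$

and $\mathcal C_3$ consists of the two remaining end intervals.

*Density.* Given $\kappa>0$, choose $0<\delta<\frac14$ with $\kappa\delta<\frac16$. Let $q$ be even, equal to $\frac16$ on $[0,1]$ and equal to $\kappa$ on $[3-\delta,3+\delta]$. Extend it continuously and positively over the gaps $[1,3-\delta]$ and $[3+\delta,4]$, with integral $\frac16-\kappa\delta$ on each. Then $\int_0^3q=\frac13$ and $\int_3^4q=\frac16$. So $q$ is a probability density, and at $r_1=r_2=2$ every cell has mass $\frac13$.

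*Motion.* Set $r_1=2+s$ and $r_2=2-s$ with $|s|<\delta$. Equation (4) becomes $\mathcal C_1=[-3-s,2s]$ and $\mathcal C_2=[2s,3-s]$, so

$$M_1=\tfrac13+\kappa s+\tfrac{2s}{6},\qquad M_2=\tfrac13-\kappa s-\tfrac{2s}{6},\qquad M_3=\tfrac13 .$$

These are the targets (1) at $t=(\kappa+\frac13)s$, and by Lemma 1 no other cells meet them. The interface $B_{12}$ is therefore at $2s=6t/(1+3\kappa)$, which proves Equation (3).

*Regularity.* By Equation (4), the interfaces $B_{13},B_{12},B_{23}$ are three distinct points depending continuously on $w$, with margins $2r_1,4,2r_2$. There is no junction, the adjacency graph is a triangle, and $q$ is continuous, so (A2) holds. Each conductance is the value of $q$ at the interface divided by the margin, so (A4) holds.

*Conclusion.* At $t=0$ we have $B_{12}=\{0\}$ and $q=\frac16$ on $N=[-1,1]$. Thus the local data do not depend on $\kappa$, and $1/(h_{12}\gamma_{12})=1/q(0)=6$. As $\kappa$ runs over $(0,\infty)$, the speed (3) runs over $(0,6)$. The choices $\kappa=\frac13$ for H and $\kappa=(2\rho-1)/3$ for L give speeds $3$ and $3/\rho$, which is Equation (2).

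A local functional takes one value $F$ on the whole family. If $0<F<\infty$, the factors $\overline V^{(\mathrm H)}_{12}/F$ and $F/\overline V^{(\mathrm L)}_{12}$ have product $\rho$, so one of them is at least $\sqrt\rho$. Any other value of $F$ has infinite multiplicative error. If $F$ bounds both speeds, then $F\ge\overline V^{(\mathrm H)}_{12}=\rho\overline V^{(\mathrm L)}_{12}$. This proves the theorem.

No number is within a bounded factor of every point of $(0,6)$, and the least upper bound of that interval is $6$. This proves the corollary. □

The same proof works in any dimension on $[-4,4]\times[0,1]^{d-1}$, with costs and density depending only on the first coordinate.

## A.3 PROPOSITION 5

*Cells.* For $W\ge4$ and $T\ge3$, give $\mathcal X=[-W/2,W/2]\times[-1,T]$ the uniform density. Take

$$\mu_1=(-1,0),\qquad\mu_2=(1,0),\qquad\mu_3=(0,a),\qquad a=\frac{W(T+1)}{3T^2}.$$

Up to a constant, every potential vector has the form $w=(1+2s,\,1-2s,\,a^2-2au)$. After subtracting $x^2+y^2$, the three functions $c_k-w_k$ are $2(x-s)$, $-2(x-s)$ and $-2a(y-u)$. Hence, within $\mathcal X$,

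$$\mathcal C_1=\{x\le s-a(y-u)_+\},\qquad \mathcal C_2=\{x\ge s+a(y-u)_+\},\qquad \mathcal C_3=\{|x-s|\le a(y-u)\}.$$

At $s=u=0$ the wedge $\mathcal C_3$ has maximal half-width $aT\le4W/9$, so it misses the vertical sides. Its area $aT^2$ is one third of the total, and by symmetry all three masses are $\frac13$.

*Regularity.* For $(s,u)$ near zero, the interfaces are three segments meeting at the point $(s,u)$. Their lengths vary continuously, while their margins and the density are positive constants. This gives (A2) and (A4).

*Motion.* Keep $u=0$ and let $|s|<W/18$. Each horizontal slice of $\mathcal C_1$ gains length $s$, each slice of $\mathcal C_2$ loses length $s$, and each slice of $\mathcal C_3$ keeps its length. The masses are therefore (1) with $t=s/W$. By Lemma 1, $B_{12}(t)=\{Wt\}\times[-1,0]$, and so $\overline V_{12}=W$.

*Conclusion.* Take $(W,T+1)=(4\rho,4)$ for H and $(W,T+1)=(4,4\rho)$ for L. Both have density $1/(16\rho)$, the same $c_1$ and $c_2$, and $B_{12}=\{0\}\times[-1,0]$. The unit neighbourhood of this segment meets the two rectangles in the same set. The local data thus agree, and the speeds are $4\rho$ and $4$. □

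## A.4 PROPOSITION 6

*Sample.* For $\kappa>0$ and small $\eta>0$, put

$$A=\begin{pmatrix}1+\kappa&-1&-\kappa\\-1&1+\kappa&-\kappa\\-\kappa&-\kappa&2\kappa\end{pmatrix},\qquad P=(I-\eta A)^{1/2}=I-\tfrac\eta2A+O(\eta^2).$$

The matrix $P$ is symmetric, and its entries are positive once $\eta$ is small enough. Since $A\mathbf 1=0$, we also have $P\mathbf 1=\mathbf 1$. In $\mathbb R^3$ take the costs $c_k(x)=\|x-e_k\|^2$ and the points $x_v=\frac\varepsilon2(\log P_{vk})_{k=1}^3$, $v=1,2,3$, each of weight $\frac13$. At $w=0$ we get $p_{vk}=P_{vk}$, so every mass is $\frac13$, and

$$h_{12}^\varepsilon=\frac{(P^2)_{12}}{3\varepsilon}=\frac{\eta}{3\varepsilon},\qquad \gamma_{12}=2\sqrt2 .$$

*Response.* The mass map is the gradient of $\frac\varepsilon3\sum_v\log\sum_kP_{vk}e^{w_k/\varepsilon}$. This function is strictly convex on $\mathbf 1^\perp$, so the masses determine the potentials there. Its Hessian at $0$ is $(I-P^2)/(3\varepsilon)=\eta A/(3\varepsilon)$, which is invertible on $\mathbf 1^\perp$. By the inverse function theorem, the targets (1) are met along a smooth path with $\eta A\dot w(0)=3\varepsilon(e_1-e_2)$. Since $A(e_1-e_2)=(2+\kappa)(e_1-e_2)$,

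$$\dot w_1-\dot w_2=\frac{6\varepsilon}{\eta(2+\kappa)} .$$

Take $\kappa=1$ and $\kappa=3\rho-2$, with one $\eta$ small enough for both. The local data coincide, and the responses have ratio $\rho$. □
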